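# Coexistence of stable periodic orbits in the Field–Noyes model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Field–Noyes model of the Belousov–Zhabotinskii reaction (the Oregonator) is a 3-dimensional strongly 2-cooperative system with four positive parameters $s,q,w,f$. When its positive equilibrium is unstable, almost every solution converges to a periodic orbit. We show that the limit can depend on the initial condition, even if sets of measure zero are ignored. For the constants $s=77.27$ and $q=8.375\cdot10^{-6}$ of Field and Noyes, and for $w=1.8$, there is an open interval of values of $f$ on which the equilibrium is unstable and the model has at least three periodic orbits, two of them orbitally asymptotically stable. The same holds for every $s>2^{3/4}$, with a suitable $w$ and all sufficiently small $q$. The proof rests on an explicit lower bound for a Floquet multiplier and uses no numerical integration.

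## 1 Introduction

In a strongly 2-cooperative system, a compact omega limit set without equilibria is a periodic orbit (Weiss and Margaliot, 2021). Katz, Giordano and Margaliot (2024) used this to describe a set of initial conditions from which a 3D system with an unstable equilibrium converges to periodic orbits. They later extended the result to any dimension (Katz et al., 2025). Cheng and Zhou (2025) showed that, under a dissipativity condition, such systems are generically Morse–Smale.

These results do not say whether the solutions converge to the *same* orbit, that is, whether the parameters of an oscillator determine its amplitude and period. Tyson (1975) raised this issue for the Goodwin model, in a passage quoted by Katz et al. (2024).

We study it for their other example, the model of Field and Noyes (1974). Hastings and Murray (1975) proved that this model has a periodic solution when its equilibrium is unstable. By a theorem of Zhu and Smith (1994), it then has finitely many periodic orbits, and at least one is asymptotically stable. Unstable small cycles, and the coexistence of a stable cycle with a stable *equilibrium*, are classical (Hsü and Kazarinoff, 1976; Tyson, 1977). Brøns and Bar-Eli (1991) studied the canard explosion in a two-variable reduction. To our knowledge, it was not known whether the model can have two stable *cycles*, a phenomenon called birhythmicity (Decroly and Goldbeter, 1982).

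We prove that it can, with the original values of $s$ and $q$ and suitable values of the adjustable parameters $w$ and $f$. The proof combines three ingredients:

1. a connectedness argument built on the theorem of Zhu and Smith;
2. a closed formula for the direction of the Hopf bifurcation;
3. an estimate for the second compound equation (Muldowney, 1990), showing that every periodic orbit of one particular amplitude is unstable.

The third ingredient is a non-asymptotic version of the slow divergence integral of canard theory (Dumortier and Roussarie, 1996; Krupa and Szmolyan, 2001). The idea that a sign change of this integral creates additional cycles comes from that theory.

## 2 Notation and Preliminary Results

We call a periodic orbit *attracting* if it is orbitally asymptotically stable.

**The model.** For $s,w,f>0$ and $0<q<1$, the Field–Noyes model is

$$
\dot x=s(y-xy+x-qx^2),\qquad \dot y=(fz-y-xy)/s,\qquad \dot z=w(x-z).\tag{1}
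$$

We work in the open box

$$
\mathcal B:=\Big\{1<x,z<\tfrac1q,\ \ \tfrac{qf}{1+q}<y<\tfrac f{2q}\Big\}.
$$

The flow maps the closure of $\mathcal B$ into $\mathcal B$. In the coordinates $(x,y,-z)$ the Jacobian on $\mathcal B$ is irreducible, with non-positive off-diagonal entries. Thus (1) is competitive, or equivalently strongly 2-cooperative, after changes of sign. We use the following known result.

**Proposition 1** (Zhu and Smith, 1994; Smith, 1995, Ch. 3). *Consider an analytic, competitive, irreducible system on an open convex subset of $\mathbb R^3$ that has a compact absorbing set. Suppose that it has a unique equilibrium, which is unstable and has a negative Jacobian determinant. Then there are finitely many periodic orbits, and at least one is attracting. Every solution outside the one-dimensional stable manifold of the equilibrium converges to a periodic orbit.*

**A third-order form.** Put $\xi:=x-1$, $u:=\log\xi$, $w_0:=w+2/s$ and $\varepsilon:=1/s+sq$. A prime always denotes $d/du$ at fixed parameters. Define

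$$
Y:=\frac{x(1-qx)}{\xi},\qquad Z:=(1+x)Y=\frac{2(1-q)}\xi+3-5q+(1-4q)\xi-q\xi^2,
$$

$$
\Theta:=\frac{s(1-q)}\xi+\frac2s+\varepsilon\xi,\qquad G:=fx-Z=x\Big(f-1+3q+q\xi-\frac{2(1-q)}\xi\Big),
$$

$$
a:=\Theta+w,\qquad b:=w\Theta-Z',\qquad c:=wG',\qquad g:=\xi(1-2qx+2/s^2).
$$

With $p:=s(Y-y)$ and $E:=wp+Z-fz$, system (1) becomes

$$
\dot u=p,\qquad \dot p=E-ap,\qquad \dot E=-bp-wG.\tag{2}
$$

Let $U:=sy-x/s+fz/w-2u/s$ and $U_0(\xi):=sY-x/s+Z/w-2u/s$. Then

$$
\dot U=G,\qquad U=U_0-E/w,\qquad U_0'=-b/w.\tag{3}
$$

The unique equilibrium in $\mathcal B$ lies at the zero $\xi_*$ of $G$, and $\xi_*$ decreases with $f$. Its characteristic polynomial is $\chi(\lambda):=\lambda^3+a\lambda^2+b\lambda+c$, with $a,c>0$. Hence it is unstable iff $h(\xi_*)<0$, where

$$
h:=\frac{ab-c}\Theta=wa-Z'-\frac{wf\xi}\Theta,\qquad wa-Z'=w_0\Big(a-\frac2s\Big)-g.\tag{4}
$$

**Periodic orbits.** The *amplitude* of a periodic orbit is the maximum of $\xi$ on it. By (3), $\xi_*$ lies strictly between the minimum and the maximum of $\xi$.

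**Lemma 1.** *On a periodic orbit in $\mathcal B$, $\dot x$ has exactly two zeros per period. While $x$ rises, $Z-fz>-\max(G,0)$.*

*Proof.* In the coordinates $(x,y,-z)$ the time-reversed system is cooperative and irreducible. A tangent vector or a nonzero chord of the orbit lying in $\pm\mathbb R^3_{\ge0}$ would lie in the interior of that set at all earlier times. This contradicts periodicity.

It follows that the zeros of $\dot x$ are simple, and that $(x,y)$, hence also $(u,p)$, traces a simple closed curve. A generic line $u=\text{const}$ is crossed by this curve in alternating directions. All crossings with $p>0$ go right and all crossings with $p<0$ go left, so there are at most two. This proves the first claim.

If $\dot x>0$, then $\dot y<0$ or $\dot z>0$. In the first case $fz<(1+x)y<Z$. In the second, $fz<fx=Z+G$. ∎

**The second compound equation.** Apply Perron's theorem to the inverse of the monodromy matrix. It shows that the multipliers of a $T$-periodic orbit are $1$, a number $\rho>0$, and a positive number smaller than both. The orbit is unstable if $\rho>1$.

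Let $(W_{12},W_{13},W_{23})$ solve the second compound of the variational equation, and put $A:=W_{12}/\xi$, $B:=W_{13}/(s\xi)$, $C:=-W_{23}$. The system for $(A,B,C)$ is cooperative and irreducible. It therefore has a positive solution that is multiplied by $\rho$ over one period, and we always use this solution. In terms of $M:=C+\xi B/s$, the coefficients depend on $x$ alone:

$$
\dot A=-\Theta A+fB,\qquad \dot B=-(a-2/s)B+M,\qquad \dot M=-w_0M+gB+w\xi A.\tag{5}
$$

If $g\ge0$ on the orbit, then $\dot M\ge-w_0M$ and

$$
\frac d{dt}\frac BM\le1-\Big(\Theta-\frac4s\Big)\frac BM,\qquad 
\frac d{dt}\frac AM\le f\frac BM-(\Theta-w_0)\frac AM-w\xi\frac{A^2}{M^2}.\tag{6}
$$

## 3 Coexistence of Stable Periodic Orbits

The main result is the following.

**Theorem 1.** *Consider (1) in either of two cases:*

*(a) $s=77.27$, $q=8.375\cdot10^{-6}$ and $w=1.8$;*

*(b) $s>2^{3/4}$ is arbitrary, $w=w(s)$ is suitably chosen, and $0<q<q_0(s)$ for a suitable $q_0(s)>0$.*

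*Then there is a nonempty open interval of values of $f$ for which the equilibrium in $\mathcal B$ is unstable and $\mathcal B$ contains at least three periodic orbits, at least two of them attracting.*

*In case (a) the interval is contained in $(1,1.1693)$. One attracting orbit has $\max x<12801$ and another has $\max x>12801$.*

The proof uses four lemmas. The first reduces the theorem to three conditions, which are verified in Section 4.

**Lemma 2.** *Fix $s,q,w$. Suppose that there are $f_H>1$ and $X$ such that:*

*(i) the equilibrium is unstable for $f\in[1,f_H)$, and for $f$ slightly below $f_H$ there is an attracting orbit of amplitude less than $X$;*

*(ii) for $f=1$, every periodic orbit has amplitude greater than $X$;*

*(iii) for $f\in[1,f_H)$, every periodic orbit of amplitude $X$ has $\rho>1$.*

*Then, for $f$ in an open subinterval of $(1,f_H)$, there are attracting orbits with amplitudes on both sides of $X$, and there is a third periodic orbit.*

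*Proof.* An attracting orbit has an attracting orbit near it for all nearby $f$. This is clear if $\rho<1$. If $\rho=1$, reduce the Poincaré map to its one-dimensional center manifold. For nearby $f$ the reduced map is increasing and sends a small interval into its interior. It has finitely many fixed points by Proposition 1, so one of them attracts from both sides.

Let $S_-$ and $S_+$ be the sets of $f\in[1,f_H)$ having an attracting orbit of amplitude less than $X$ and greater than $X$, respectively. Both are relatively open. They cover $[1,f_H)$ by Proposition 1 and (iii), and they are nonempty by (i) and (ii). Hence $S_-\cap S_+$ contains an open interval.

For $f$ in this interval, the boundary of the basin of one attracting orbit separates $\mathcal B$. It is therefore not contained in the stable manifold of the equilibrium, which is a smooth curve. This boundary is invariant, so it contains a periodic orbit by Proposition 1. That orbit is not attracting. ∎

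To state the next lemma, let $h_*(\xi)$ denote $h$ with $f\xi$ replaced by its equilibrium value $(\xi+2)(1-qx)$. The functions $\xi/\Theta$ and $(\xi+2)/\Theta$ are increasing and less than $s$, and $dZ'/d\xi\ge1-4qx$. Hence $wa-Z'$, $h$ and $h_*$ have negative derivatives wherever

$$
w(1/s+2sq)+4qx<1.\tag{7}
$$

**Lemma 3.** *Suppose that (7) holds at the equilibrium for $f=1$, and that $h_*(\xi_H)=0$, where $\xi_H$ is the equilibrium for some $f_H>1$. Then for $f\in[1,f_H)$ the equilibrium is unstable, and $h$ has a unique zero $\xi_0\in[\xi_H,\xi_*]$.*

*At $(\xi_H,f_H)$, put $P:=-a'$, $Q:=-b'$, $\kappa:=c'/c$, $\mathcal T:=a''b+ab''-c''$, and*

$$
\Sigma:=\kappa(a^2+8b)+2(Q-aP),
$$

$$
\ell:=\big(aQ+b(2P+a\kappa)\big)\Sigma+(a^2+4b)\mathcal T-\kappa bP(3a^2+8b).\tag{8}
$$

*If $\ell>0$, then a small attracting orbit bifurcates from the equilibrium as $f$ decreases through $f_H$.*

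*Proof.* The first claims follow from the monotonicity above and from $\partial h/\partial f<0$. At $f_H$ the eigenvalues are $-a$ and $\pm i\omega$, with $\omega^2=b$, and the crossing is transversal.

By (2), $v:=u-\log\xi_H$ satisfies

$$
\chi(\partial_t)v+\tfrac12\chi'(\partial_t)v^2+\tfrac16\chi''(\partial_t)v^3+\dots=0.
$$

Solving for the mean and the second harmonic shows that the cubic coefficient of the Hopf normal form is $-\mathcal K/(2i\omega(a+i\omega))$, where

$$
\mathcal K=\tfrac12\chi''(i\omega)-\chi'(i\omega)\Big(\kappa+\frac{\chi'(2i\omega)}{2\chi(2i\omega)}\Big).
$$

With $\mathcal H:=aQ+b(P+a\kappa)$, we have

$$
\chi''(i\omega)=b''(a+i\omega)-\mathcal T,\qquad \chi'(i\omega)=\mathcal H-Q(a+i\omega),
$$

$$
\chi'(2i\omega)=\mathcal H+3bP-Q(a+2i\omega),\qquad \chi(2i\omega)=-3b(a+2i\omega).
$$

The real part of the cubic coefficient is therefore $-1/(4(a^2+b))$ times

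$$
\mathcal T+2\kappa\mathcal H+\frac{Q\mathcal H}{3b}+\frac{(\mathcal H+3bP)\big(2(a^2+b)Q-3a\mathcal H\big)}{3b(a^2+4b)}=\frac{\ell}{a^2+4b}.
$$

So the bifurcation is supercritical when $\ell>0$. ∎

**Lemma 4.** *Let $\gamma$ be a smooth function of $\xi\in I$, and put $\zeta:=Z-\gamma(\Theta+\gamma')$. Suppose that on $I$*

$$
\zeta'\ge0,\qquad \gamma\zeta'\ge w(fx-\zeta).\tag{9}
$$

*Then the pair of inequalities $p\ge\gamma$, $fz\le\zeta$ persists as long as $\xi\in I$. If also $\gamma>0$, then $p<\gamma$ on every periodic orbit with $\xi\in I$ throughout.*

*Proof.* The differences $d_1:=p-\gamma$ and $d_2:=\zeta-fz$ satisfy

$$
\dot d_1=d_2-(\Theta+\gamma')d_1,\qquad \dot d_2\ge\zeta'd_1-wd_2.
$$

This proves the first claim. If $\gamma>0$, then $d_1<0$ at the extrema of $x$. At a first zero of $d_1$ after an extremum we would have $d_2=\dot d_1\ge0$. Then $d_1\ge0$ from that time on, which contradicts periodicity. ∎

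Put $R:=\zeta'-w(\Theta+\gamma')$. Condition (9) holds if $\Theta+\gamma'\ge0$, $R\ge0$ and $\gamma R\ge wG$.

**Lemma 5.** *Let $\theta_1,\theta_2\ge0$ and $\Lambda$ be piecewise smooth functions of $\xi$ such that*

$$
\Lambda\le\theta_1-w_0,\qquad(\Lambda+a-2/s)\theta_1\le g+f\theta_2,\qquad(\Lambda+\Theta)\theta_2\le w\xi.\tag{10}
$$

*Then $N:=M+\theta_1B+\theta_2A$ satisfies $\dot N\ge\Lambda N+\dot\theta_1B+\dot\theta_2A$ wherever the weights are smooth.*

*Proof.* Insert (5) and compare the coefficients of $M$, $B$ and $A$. ∎

Two observations are used in both cases of the theorem. First, by (4), the constant weights

$$
\theta_1=w_0,\qquad\theta_2=w\xi_0/\Theta(\xi_0)\tag{11}
$$

satisfy (10) with $\Lambda=0$ for all $\xi\ge\xi_0$ at which (7) holds. At $\xi_0$ all three inequalities are equalities. Second, since $G(\xi_0)\le0$,

$$
-G\ge2(1-q)\,x\,(1/\xi-1/\xi_0)\qquad\text{for }\xi\le\xi_0.\tag{12}
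$$

## 4 Two Case Studies

We verify the hypotheses of Lemma 2 in the two cases of Theorem 1.

### 4.1 The constants of Field and Noyes

*Proof of Theorem 1(a).* Let $X:=12800$. Here $w_0=1.82588\ldots$ and $\varepsilon=0.0135887\ldots$. Every decimal bound below comes from evaluating an explicit elementary function.

**Step 1: condition (i).** For $f=1$ we have $480<\xi_*<489$, so (7) holds. Since $h_*(11.81)>0.02$ and $h_*(11.83)<-0.03$, we get $11.81<\xi_H<11.83$ and $f_H<1.1693$. At the Hopf point, using $b=c/a$,

$$
a\in[8.518,8.530],\quad b\in[0.457,0.459],\quad P\in[6.370,6.383],
$$

$$
Q\ge23.44,\quad\kappa\in[0.844,0.846],\quad\mathcal T\ge2.4.
$$

Hence $\Sigma>2.3$ and $\ell>478+178-551>0$. Lemma 3 gives (i).

From now on $1\le f<f_H$, so that

$$
G\le\bar G:=0.1694\,\xi-1.83+q\xi^2.
$$

**Step 2: condition (ii) and a speed bound.** Let $f=1$, and take $\gamma=10^{-4}(\xi-\xi_*)$ on $[\xi_*,X]$. There $0\le\gamma,\gamma'\le1.28$ and $Z'\ge0.78\,\xi$. Both $\Theta+\gamma'$ and $(\Theta+\gamma')'$ are at most $0.015\,\xi$, so $R\ge0.7\,\xi$. Also $wG\le3.1\cdot10^{-5}\xi(\xi-\xi_*)\le\gamma R$.

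When a periodic orbit rises through $\xi_*$, it has $p>\gamma$ and $fz<\zeta$ by Lemma 1. By Lemma 4 it keeps rising beyond $X$. This proves (ii).

Now let $f\in[1,f_H)$, and take $\gamma=0.7+2.2/\xi$ on $(0,X]$. Then $\Theta+\gamma'>0$ and

$$
R\ge0.965\,\xi-2q\xi^2-0.05-84.6/\xi+330/\xi^2.
$$

For $\xi\le11$ we have $G<0$, and $\xi R\ge0.96\,\xi^2+330/\xi-85.2>0$ by the AM–GM inequality. For $11\le\xi\le X$ we have $R\ge0.965\,\xi-2q\xi^2-5.1>0$, and

$$
0.7R-w\bar G\ge\xi(0.3705-3.2q\xi)-0.28>0.
$$

By Lemma 4, every periodic orbit of amplitude $X$ satisfies

$$
p<0.7+2.2/\xi.\tag{13}
$$

Fix such an orbit. The remaining steps show that $\log\rho>6$.

**Step 3: the weights.** We define $\theta_1,\theta_2,\Lambda$ on three ranges.

*For $\xi\le\xi_0$*, take

$$
\theta_2=\frac{w\xi}\Theta,\qquad\theta_1=\frac{g+f\theta_2}{a-2/s},\qquad\Lambda=\theta_1-w_0=-\frac h{a-2/s}\le0.
$$

Both weights are increasing, and (10) holds. Write $\theta_1=F\xi/\Theta$, where $F=(\Theta g/\xi+fw)/(a-2/s)$. For $\xi\le12.06$, the function $g/\xi$ is decreasing and at least $1$. This gives $F\ge1$ and $F'\le0.331/(a-2/s)<0.04$. On the same range $\xi\Theta\le79.56<12.06^2/w_0$. Therefore $\xi_0\le12.06$ and

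$$
\Lambda\ge-w_0(1-r^2),\qquad r:=\xi/12.06.\tag{14}
$$

Moreover $\theta_1'\le2.04\,\theta_1$, so $\Lambda\ge-2.04\,w_0(1-\xi/\xi_0)$. By (12), $-G\ge2.165(1-\xi/\xi_0)$. Hence

$$
\Lambda\ge1.73\,G\qquad\text{for }\xi\le\xi_0.\tag{15}
$$

*For $\xi_0\le\xi<25$*, use (11) and $\Lambda=0$. Here $1.75\le\theta_2/w\le w_0$.

*For $25\le\xi\le X$*, let $\Lambda$ be piecewise affine in $\xi$, with the values $\Lambda_j$ of Table 1 at the nodes $n_j:=25\cdot2^j$. Take $\theta_1=\Lambda+w_0$ and $\theta_2=w\theta_1$. The function

$$
\sigma:=\xi(1-2qx)-(\Lambda+w_0)(\Lambda+\Theta)
$$

is concave between nodes and positive at the nodes. So $\sigma>0$ throughout. Since $f\ge1$, this gives (10). Since $Z'+2\Theta/s\ge g$, it also gives

$$
\Lambda^2+a\Lambda+b\le0.\tag{16}
$$

| $n_j$ | $\Lambda_j$ | $\sigma(n_j)\ge$ | $m_jK(1.5n_j)\ge$ |
|---:|---:|---:|---:|
| 25 | 2.4 | 0.2 | 9.28 |
| 50 | 4.8 | 3 | 15.17 |
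| 100 | 8.0 | 0.02 | 22.17 |
| 200 | 11.6 | 1 | 30.41 |
| 400 | 16.2 | 3 | 40.51 |
| 800 | 22.0 | 3 | 51.58 |
| 1600 | 28.8 | 6 | 61.05 |
| 3200 | 36.1 | 8 | 63.95 |
| 6400 | 42.3 | 7 | 54.20 |
| 12800 | 44.2 | 13 | |

*Table 1. The function $\Lambda$. The last column is explained in Step 5.*

The resulting weights are nondecreasing on all of $(0,X]$.

**Step 4: the fall.** Let $x$ be maximal at $t_0$ and next minimal at $t_3$. Let $t_1$ be the time in between at which $\xi=\max(\xi_*,25)$. Since $E(t_0)\le0$, (3) gives

$$
\Delta:=U(t_1)-U_0(X)\ge0,\qquad\text{where }6253<U_0(X)<6253.5.
$$

Define $V:=sy-x/s+fz/(w-2/s)$. Then

$$
\dot V=-\frac2sV+kx+qx^2,\qquad k:=\frac{fsw}{sw-2}-1-\frac2{s^2}\in(0,0.1861).\tag{17}
$$

During the fall $y\ge Y$, so $sy\ge x/s$ at $t_1$. Comparing $V$ with $U$ gives

$$
6253\le V(t_1)\le1.01459\,(6254+\Delta).\tag{18}
$$

We claim that $V\ge4600$ on $[t_1,t_3]$. By (17), $V\ge5630$ up to time $t_1+4$. Suppose that the fall lasts longer. On $[t_1+3,t_1+4]$ we then have $z\le490+12801e^{-3w}<548$, and so $y\ge68$. Thus $p\le-8s$ there as long as $Y\le60$. This forces $Y\ge60$ by time $t_1+4$. From then until $t_3$ we have $y\ge Y\ge60$, which proves the claim.

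By the claim and (17), $V$ decreases on $[t_1,t_3]$. At $t_3$ we have $y=Y$ and $fz\le Z$, so $\xi(t_3)\ge1$ would give $V(t_3)<500$. Hence $\xi(t_3)<1$, and the orbit falls through $\xi_0$ at a time $t_2\in(t_1,t_3)$. Let $t_5<t_6$ be the times at which it next rises through $\xi_0$ and $25$.

We measure growth by $M$ on $[t_2,t_3]$ and by $N$ on the rest of the period. By Lemma 5, the decrease of the weights on $[t_0,t_2]$ lowers $\log N$ by at most $\log(46.03/1.75)$. Since $\Theta\ge2.075$, (6) and periodicity give $B/M\le0.495$ and $A/M\le2.33$. So $N\le9.6M$ at $t_2$. Switching back to $N\ge M$ at $t_3$ costs nothing, and neither does the growth of the weights during the rise. Therefore

$$
\log\rho\ge\mathcal I_+-\mathcal I_--5.6,\tag{19}
$$

where

$$
\mathcal I_+:=\int_{t_6}^{t_1+T}\Lambda\,dt,\qquad\mathcal I_-:=w_0(t_3-t_2)-\int_{t_3}^{t_5}\Lambda\,dt.
$$

**Step 5: the gain.** On $[25,X]$ put $\phi:=\Lambda/\bar G$. Each affine piece of $\Lambda$ is positive at the positive root of $\bar G$, so $\phi$ is decreasing. We have

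$$
\phi(25)=0.9957\ldots,\qquad\phi(100)=0.5265\ldots,\qquad\phi(X)=0.01249\ldots
$$

We first bound $D:=E+\Lambda p$ during the rise. By (2) and (16),

$$
\dot D=\Lambda D-(\Lambda^2+a\Lambda+b)p+\Lambda'p^2-wG\ge\Lambda(D-w/\phi).\tag{20}
$$

For $\xi\ge100$ we have $\bar G'\le1.4\,\bar G$, $p\le0.722$ and $\Lambda\ge8$. So $\Omega:=\phi D/w$ satisfies $\dot\Omega\ge\Lambda(0.873\,\Omega-1)$ whenever $\Omega\ge0$. Since $D\le0$ at the maximum of $x$, it follows that $\Omega\le1.15$ for $\xi\ge100$. Using (20) once more on $[25,100]$, we get

$$
D\le1.15\,w/\phi\ \text{ on }[100,X],\qquad D\le3.94\ \text{ on }[25,100].\tag{21}
$$

During the rise $\Lambda\ge\phi\dot U$, and on $[t_0,t_1]$ we have $\Lambda\ge\phi(X)\dot U$. Using (3) and integrating by parts,

$$
\mathcal I_+\ge\int_{\xi=25}^{X}\frac{-b\Lambda}{w\bar G}\,du+\frac{\phi(25)E(t_6)}w+\frac1w\int_{\xi=25}^X E\,d\phi+\phi(X)\Delta.\tag{22}
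$$

By Lemma 1, the second term is at least $-2.4/w>-1.4$. Since $E\le D$, (21) shows that the third is at least

$$
-\frac{3.94}{w}\big(\phi(25)-\phi(100)\big)-1.15\log\frac{\phi(100)}{\phi(X)}>-5.4.
$$

For the first term, note that $\bar G\le(\xi-10.79)(0.1695+q\xi)$ and

$$
-b\ge(0.9755-2q\xi)\xi-\frac{141.09}\xi-0.047\ge(0.9755-2q\xi)(\xi-10.79)\Big(1+\frac8\xi\Big).
$$

The last inequality holds because $0.9755-2q\xi$ is at least $0.97$ on $[25,100]$ and at least $0.76$ on $[100,X]$. Hence

$$
\frac{-b}{w\bar G}\ge K(\xi):=\Big(1+\frac8\xi\Big)\frac{0.9755-2q\xi}{1.8\,(0.1695+q\xi)}.
$$

The function $K$ is convex and decreasing. On $[n_j,n_{j+1}]$ the measure $\Lambda\,du$ has a nonincreasing density in $\xi$, and its mass is

$$
m_j=(2\log2-1)\Lambda_j+(1-\log2)\Lambda_{j+1}.
$$

By Jensen's inequality, this interval contributes at least $m_jK(1.5n_j)$. The last column of Table 1 sums to $348.32$. Thus

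$$
\mathcal I_+\ge341.5+0.0124\,\Delta.\tag{23}
$$

**Step 6: the loss.** We first show that $E(t_5)\le9.3$. On $[t_5,t_6]$, (13) gives $0\le p\le0.89$, and

$$
\frac d{dt}(E+p)=(E+p)-\big[(1+a+b)p+wG\big].
$$

The bracket is at most the larger of $w\bar G$ and $0.89(1+a+b)+w\bar G$. The first is below $4.4$. The second decreases in $\xi$ and is below $9.3$ at $\xi=11.81$. So if $E+p>9.3$ at $t_5$, then also $E+p>9.3$ at $t_6$. This contradicts (21).

Put $\nu:=(V-7.2)/(7.2\cdot12.06)$. On $[t_2,t_5]$, (17) gives

$$
\dot\nu\le\tfrac2s(r-\nu),\qquad r\le1.\tag{24}
$$

By Step 4, $\nu(t_2)-1\le72+0.0117\Delta$ and $\nu(t_3)\ge52$. Let $t_4$ be the first time in $[t_3,t_5]$ at which $\nu=1$, and put $t_4:=t_5$ if there is none. We treat three intervals.

On $[t_2,t_3]$, (24) gives

$$
w_0(t_3-t_2)\le\frac{sw_0}2\log\frac{\nu(t_2)-1}{\nu(t_3)-1}.
$$

On $[t_3,t_4]$, let $\psi(\nu):=2(\nu-\sqrt{\nu^2-1})$. Then $\psi\cdot(\nu-r)-(1-r^2)=(r-\psi/2)^2\ge0$, and $\int_1^\nu\psi\le\log(2\nu)-\tfrac12$. By (14) and (24),

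$$
-\int_{t_3}^{t_4}\Lambda\,dt\le\frac{sw_0}2\Big(\log\big(2\nu(t_3)\big)-\frac12\Big).
$$

Since $sw_0/2=70.543$, these two intervals together contribute at most

$$
70.543\Big(\log(72+0.0117\Delta)+\log\frac{104}{51}-\frac12\Big)\le316.7+0.0115\,\Delta.
$$

Finally, suppose that $t_4<t_5$. On the orbit $y\le f(X+1)/2$, and $y=Y$ at $t_3$. So $u\ge-9$, and $U(t_4)\le V(t_4)+18/s\le94.28$. Also $U_0\ge91.88$ on $[11.81,12.06]$. By (15) and (3),

$$
-\int_{t_4}^{t_5}\Lambda\,dt\le1.73\,(94.28-91.88+9.3/w)<13.1.
$$

Thus $\mathcal I_-\le329.8+0.0115\,\Delta$. With (19) and (23),

$$
\log\rho\ge341.5-329.8-5.6>6.
$$

This proves (iii), and Lemma 2 completes the proof of Theorem 1(a). ∎

### 4.2 Every $s>2^{3/4}$, for small $q$

*Proof of Theorem 1(b).* We first find $w$ such that the Hopf point for $q=0$ satisfies

$$
\ell>0\qquad\text{and}\qquad(s-w)\sqrt{\xi_H}>2+sw.\tag{25}
$$

We then show that (25) implies the hypotheses of Lemma 2 for small $q$.

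**Step 1: the choice of $w$.** Let $q=0$, $\xi=\xi_H$ and $\alpha:=s/\xi$. Then

$$
Z'=\xi-\frac2\xi,\quad Z''=\xi+\frac2\xi,\quad\Theta=\alpha+\frac{1+2/\xi}\alpha,\quad P=\alpha-\frac1\alpha,\quad Q=wP+Z'',
$$

$$
ab=2w\Big(1+\frac1\xi\Big),\qquad\kappa=\frac{\xi-1}{\xi+1},\qquad\mathcal T=\frac b\alpha\Big(\alpha^2+1-\frac{a^2}{\xi+1}\Big),
$$

and $\Sigma=\kappa(a^2+8b)+2Z''-2\Theta P$.

Suppose first that $2^{3/4}<s\le2^{5/4}$. As $w\to0$ we have $\xi_H\to\sqrt2$ and $b\to0$. In the limit $\kappa\Theta^2>1.65$, $2Z''>5.65$ and $\Theta P<3.39$, so $\Sigma>0$. Also $s\cdot2^{1/4}>2$. Hence (25) holds for small $w$.

Now let $s>2^{5/4}$. Put $\xi:=(s^2/2)^{1/3}>\sqrt2$, and let $w$ be the positive root of the equation $h_*(\xi)=0$, which is quadratic in $w$. Then

$$
\alpha^2=2\xi,\qquad\alpha\Theta=2\xi+1+\frac2\xi,\qquad\Theta^2\ge2\xi+2+\frac9{2\xi}\ge8,\qquad\Theta P=2\xi+\frac3{2\xi}-\frac1{\xi^2}.
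$$

From $w\Theta=Z'+b$ and $b\le2w(1+1/\xi)/\Theta$ we get

$$
w\alpha\le\frac{2\xi+1+2/\xi}{2\xi+2.5/\xi}\,Z'\le1.2\,Z'.\tag{26}
$$

Consequently

$$
(s-w)\sqrt\xi-2-sw\ge0.214\,\xi^2-0.852\,\xi+0.4+1.704/\xi.
$$

The right side is positive, as one sees from $1/\xi\ge0.8-0.16\,\xi$. This is the second inequality in (25).

Since $a^2\ge\Theta^2+2Z'+2b$,

$$
(\xi+1)(\Sigma-10\kappa b)\ge2\xi^2-4\xi-1+\frac3\xi+\frac2{\xi^2}\ge2\xi^2-\frac{176}{27}\xi+\frac{17}3>0,
$$

where we used the tangent line at $\xi=3/2$.

By (26), $w\le0.6\,\Theta$, so $b<4/3$ and $8b\le a^2$. Also $aP\le2Q$, because $\Theta P\le2Z''$. Hence $P(3a^2+8b)\le8aQ$.

Again by (26), $a\alpha\le3.2\,\xi+1-0.4/\xi$. This gives $a\le2\alpha$. It also gives $a^2/(\xi+1)\le2\xi+1.3$, because $4\xi^3-3.64\,\xi^2-3.8\,\xi+1.56>0$ for $\xi\ge\sqrt2$. Thus $(a^2+4b)\mathcal T\ge-0.9\,ab$.

Inserting these bounds in (8) gives $\ell\ge(2\kappa Q-0.9)ab$. This is positive, since $\kappa>0.17$ and $Q\ge2\sqrt2$.

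**Step 2: conditions (i) and (ii).** Fix $s,w$ satisfying (25). In particular $w<s$. We choose $X$ large and then $q$ small. For $f=1$ we have $\xi_*\to\infty$ and $q\xi_*\to0$ as $q\to0$. The first limit gives (ii). The second gives (7), and then Lemma 3 gives (i) by continuity in $q$.

**Step 3: condition (iii).** For $q=0$ we have $f_H=1+2/\xi_H$. Fix $\bar f$ slightly larger than this value. By (25), the polynomial $\lambda^2-(s-w)\lambda+sw(\bar f-1)$ has positive roots $\gamma_-<\gamma_+$ with $\gamma_+/\gamma_->\max(sw/2,\,2/(sw))$. We can therefore choose $0<\Lambda_1<s-w$ and $0<\mu<\min(w,2/s)$ such that

$$
\Lambda_1/\gamma_->w_0/\mu.\tag{27}
$$

Consider a periodic orbit of amplitude $X$, with $1\le f<f_H<\bar f$. Below, $O(1)$ denotes a bound independent of the orbit, of $f$ and of $X$, valid once $q$ is small enough in terms of $X$. By (4), $\xi_0=O(1)$. By (6), $B/M$ and $A/M$ are $O(1)$. So each switch between bounded constant weights changes $\log N$ by $O(1)$.

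Apply Lemma 4 with $\gamma=s(Y-y_0)$, where $y_0:=1-\gamma_-/s$. Then $\zeta=(1+x)y_0$. If $q(X+1)^2\le y_0$, then $\gamma>0$ and (9) holds. Hence $y>y_0$ and $\dot x\le\gamma_-x+s$ on the orbit.

There is $\xi_1=O(1)$ such that, on $[\xi_1,X]$, condition (10) holds with $\Lambda=\Lambda_1$, $\theta_1=\Lambda_1+w_0$, and $\theta_2$ as in (11). This is because $\theta_1<s+2/s$ and $\theta_2<ws$, with uniform gaps. The orbit spends time at least $\gamma_-^{-1}\log X-O(1)$ in this range. On $[\xi_0,\xi_1]$ we use (11), with $\Lambda=0$.

By Lemma 1, the times at which $\xi<\xi_0$ form at most one interval per period. At its start, $y+z\le O(1)X$. After a further time $t$ in the interval, (1) gives $y+z\le O(1)(1+Xe^{-\mu t})$. For the first $\mu^{-1}\log X+1$ time units we use $\dot M\ge-w_0M$.

If the interval is longer, then $y$, $z$ and $1/\xi$ are $O(1)$ on the rest of it, and so is $U$. There we use the weights (11). They give equalities in (10) at $\xi_0$, so they satisfy (10) for $\xi\le\xi_0$ with $\Lambda=-L(1/\xi-1/\xi_0)$, where $L=O(1)$. By (12), $\Lambda\ge LG=L\dot U$. This part therefore costs $O(1)$.

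Altogether,

$$
\log\rho\ge\Big(\frac{\Lambda_1}{\gamma_-}-\frac{w_0}\mu\Big)\log X-O(1).
$$

By (27) this is positive for large $X$. This proves (iii), and Lemma 2 completes the proof of Theorem 1(b). ∎

## 5 Discussion

For the Field–Noyes model, convergence to *a* periodic orbit cannot in general be strengthened to convergence to a *single* periodic orbit. At the parameters of Theorem 1, two open sets of initial concentrations lead to different sustained oscillations. The persistence argument in Lemma 2 applies to all four parameters, so this happens on an open subset of the parameter space.

The proof does not locate the interval of values of $f$ precisely or estimate its length. Canard theory suggests that it is very short, so it would be easy to miss in simulations. We make no claim about the value $w=0.161$ that is commonly used in simulations, and we do not show that the bound $2^{3/4}$ is sharp. Natural next questions are the maximal number of periodic orbits of (1) and the exact region of parameters in which the periodic orbit is unique.
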